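# On the gain of double preconditioning for symmetric and other structured interval matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much double preconditioning, introduced for interval parametric systems by Skalna and Hladík, can improve on preconditioning by the midpoint inverse. For a symmetric interval matrix with nonsingular midpoint, we prove that no pair of preconditioners verifies strong regularity at more than twice the tolerance verified by the midpoint inverse. The factor two is attained for every order $n\geqslant4$. A companion inequality bounds from below the total width of the associated first-order enclosure of the inverse. We then determine all symmetric dependency patterns whose gain is bounded over all symmetric midpoints and all radii: each parameter must multiply either one off-diagonal pair or a definite principal block. In contrast, the gain is unbounded for skew-symmetric, Toeplitz and Hankel interval matrices of order four. For circulants it is at most $\sqrt n$, which is asymptotically attained along a sequence of prime orders.

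**Keywords:** double preconditioning · strong regularity · symmetric interval matrix · interval parametric linear systems

## 1 Introduction

Uncertain coefficients of a linear system are seldom independent. A standard model of their dependence is the family

$$A(p)x=b,\qquad A(p)=A^{(0)}+\sum_{k=1}^K A^{(k)}p_k,\qquad p\in\boldsymbol p, \tag{1}$$

where $A^{(k)}\in\mathbb R^{n\times n}$ and $\boldsymbol p$ is an interval vector with midpoint $p^c$ and radius $p^\Delta$.

The classical instance of (1) is the *symmetric interval matrix* [1]. Its midpoint is symmetric, and it has one parameter for each diagonal entry and one for each pair of entries $(i,j)$, $(j,i)$. Persymmetric, skew-symmetric, Toeplitz, Hankel and circulant interval matrices are defined likewise: the midpoint has the structure in question, and every free entry has its own parameter.

### 1.1 Notation

We assume throughout that $A^c=A(p^c)$ is nonsingular, and put

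$$M=(A^c)^{-1},\qquad A_k=p_k^\Delta A^{(k)},\qquad A^\Delta=\sum_k|A_k|.$$

Thus $A(p)=A^c+\sum_k\varepsilon_kA_k$ with $\varepsilon_k\in[-1,1]$. Parameters with $A_k=0$ are omitted.

Absolute values and inequalities are understood entrywise. The spectral radius is $\rho(\cdot)$, and the Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The $i$-th unit vector is $e_i$, and $\mathbf 1$ is the vector of ones.

*John's theorem.* We use the following result [2, 6]. Every $r$-dimensional real normed space has a basis in which its norm $\mu$ satisfies $\|z\|\leqslant\mu(z)$ for all $z\in\mathbb R^r$, and there are finitely many vectors $z_s$ and numbers $c_s>0$ with

$$\|z_s\|=\mu(z_s)=1,\qquad \sum_s c_sz_sz_s^T=I_r. \tag{2}$$

Taking traces gives $\sum_sc_s=r$. These properties survive an orthogonal change of the basis.

### 1.2 Preconditioning

Skalna and Hladík [13] multiply $A(p)$ from both sides by matrices $L,R\in\mathbb R^{n\times n}$ with $RL=M$. The interval hull of $LA(p)R$ then has midpoint $I_n$ and radius

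$$H^\Delta=\sum_k|LA_kR|.$$

This hull is regular if and only if $\rho(H^\Delta)<1$, and the parametric matrix is called *strongly regular* if this happens for some pair $L,R$. Left preconditioning is the choice $L=M$, $R=I_n$. We write

$$\rho_{\rm left}=\rho\Big(\sum_k|MA_k|\Big),\qquad \rho_{\rm dbl}=\inf_{RL=M}\rho(H^\Delta).$$

If all radii are multiplied by a tolerance $\delta$, the two tests succeed exactly when $\delta\rho_{\rm left}<1$ and $\delta\rho_{\rm dbl}<1$, respectively.

**Definition 1.** The *gain* of a class of parametric matrices is the least $C$ such that $\rho_{\rm left}\leqslant C\rho_{\rm dbl}$ throughout the class. It is infinite if there is no such $C$.

Right preconditioning [9] gives the same spectral radius as left preconditioning in all classes studied here. For symmetric data this follows by transposition. In the structured classes listed above, each $A_k$ has at most one nonzero entry per row and column, so both values equal $\rho(|M|A^\Delta)$.

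Ordinary interval matrices have gain one, as shown by Neumaier [7]. Indeed, in that case $H^\Delta=|L|A^\Delta|R|$, and $\rho(H^\Delta)=\rho(|R||L|A^\Delta)\geqslant\rho(|M|A^\Delta)$. At the other extreme, the analysis of rank one coefficient matrices in [13] shows that general parametric matrices have infinite gain. Symmetric, skew-symmetric and Toeplitz matrices lie in between. They are singled out in [13] because left preconditioning makes no use of their dependencies. This suggests the question of the present paper: *how much can double preconditioning extract from these dependencies?*

The closest earlier work is the thesis of Vigilev [14]. It compares preconditioned regularity tests for symmetric interval matrices experimentally and finds the standard preconditioner the most efficient. Hladík [5] optimizes the left preconditioner of the parametric Gauss–Seidel method. Rump [12] studies componentwise condition numbers and distances to singularity for the same structures. To our knowledge, no bound valid for all pairs $L,R$ has been given for symmetric interval matrices. We prove the following:

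- Symmetric interval matrices have gain at most $2$, and exactly $2$ for $n\geqslant4$. An analogous inequality holds for enclosures of the inverse (Theorem 2).
- A symmetric dependency pattern has finite gain if and only if each coefficient matrix is an off-diagonal pair or a definite block (Theorem 3).
- Circulants have gain at most $\sqrt n$. Skew-symmetric, Toeplitz and Hankel matrices of order four have infinite gain (Section 4).

## 2 A majorant common to all preconditioners

The matrices $L$ and $R$ cancel in every term of the Neumann series of $A(p)^{-1}$. We therefore introduce

$$W=\sum_{m\geqslant0}\ \sum_{k_1,\dots,k_m}\big|MA_{k_1}MA_{k_2}\cdots MA_{k_m}M\big|,$$

where the term with $m=0$ is $|M|$. The entries of $W$ may be infinite.

*Enclosures of the inverse.* Suppose that $\rho(H^\Delta)<1$, and put $E=\sum_k\varepsilon_kLA_kR$ and $G=\sum_k|LA_kM|$. Then

$$A(p)^{-1}=R(I_n+E)^{-1}L=M-\sum_k\varepsilon_kMA_kM+R\sum_{m\geqslant2}(-E)^mL.$$

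Since $|E|\leqslant H^\Delta$ and $|EL|\leqslant G$, we obtain

$$|A(p)^{-1}-M|\leqslant X^\Delta:=\sum_k|MA_kM|+|R|\,H^\Delta(I_n-H^\Delta)^{-1}G. \tag{3}$$

This enclosure keeps the first-order term exactly. It is the limit of the parametric Krawczyk iteration used in [13] when products of centered affine forms are bounded by the products of their radii. Our statements on enclosures concern (3), and not the refinement by Chebyshev multiplication.

For an ordinary interval matrix with radius $\Delta$ and $\rho(|M|\Delta)<1$, the classical counterpart of $X^\Delta$ is the Bauer–Skeel radius (cf. [4])

$$\operatorname{BS}(\Delta)=(I_n-|M|\Delta)^{-1}|M|-|M|.$$

**Proposition 1.** *If $RL=M$ and $\rho(H^\Delta)<1$, then $W\leqslant|M|+X^\Delta$. In particular, $W$ is finite.*

*Proof.* The terms with $m\leqslant 1$ sum to $|M|+\sum_k|MA_kM|$. For $m\geqslant2$,

$$MA_{k_1}\cdots MA_{k_m}M=R\,(LA_{k_1}R)\cdots(LA_{k_{m-1}}R)\,(LA_{k_m}M).$$

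Hence the terms of length $m$ sum to at most $|R|(H^\Delta)^{m-1}G$. ∎

*Factorizations of the coefficient matrices.* The next proposition uses the symmetry of the data to turn finiteness of $W$ into a quadratic inequality. The norm in its proof is of the kind familiar from the theory of the joint spectral $1$-radius [11].

**Proposition 2.** *Let $M,A_1,\dots,A_K$ be symmetric, let $r_k=\operatorname{rank}A_k$, let $W$ be finite, and let $w>0$. Then there are factorizations $A_k=V_kJ_kV_k^T$, with $V_k\in\mathbb R^{n\times r_k}$ and $J_k$ diagonal with diagonal entries $\pm1$, such that for all $t_1,\dots,t_K\geqslant0$*

$$w^T|M|w+2\sum_{k,j}t_kw_j\|V_k^TMe_j\|+\sum_{k,l}t_kt_l\|V_k^TMV_l\|_F\ \leqslant\ w^TWw+\sum_kr_kt_k^2. \tag{4}$$

*Proof.* Define

$$\nu(x)=\sum_{m\geqslant0}\ \sum_{k_1,\dots,k_m}w^T|MA_{k_1}\cdots MA_{k_m}x|.$$

We have $\sum_jw_j\nu(Me_j)=w^TWw<\infty$, and the vectors $Me_j$ form a basis. So $\nu$ is finite everywhere, and it is a norm. Splitting the sum according to the last index gives

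$$\nu(x)=w^T|x|+\sum_k\nu(MA_kx).$$

Apply John's theorem to the range of $A_k$ with the norm $x\mapsto\nu(Mx)$, and let the columns of $Q_k\in\mathbb R^{n\times r_k}$ be the resulting basis. Thus $\|z\|\leqslant\nu(MQ_kz)$ for all $z$, and (2) holds with some $z_{ks}$ and $c_{ks}$.

Since $A_k$ is symmetric, $A_k=Q_k\Lambda_kQ_k^T$ with $\Lambda_k$ symmetric and nonsingular. After an orthogonal change of the basis, $\Lambda_k$ is diagonal. Now $\nu(MA_kx)\geqslant\|\Lambda_kQ_k^Tx\|$, so

$$w^T|x|+\sum_k\|\Lambda_kQ_k^Tx\|\leqslant\nu(x)\qquad(x\in\mathbb R^n). \tag{5}$$

Denote

$$\alpha_k=\sum_jw_j\|Q_k^TMe_j\|,\qquad\beta_k=\sum_jw_j\|\Lambda_kQ_k^TMe_j\|,\qquad N_{kl}=\|\Lambda_kQ_k^TMQ_l\|_F.$$

Substituting $x=Me_j$ in (5) and summing with weights $w_j$ yields

$$w^T|M|w+\sum_k\beta_k\leqslant w^TWw. \tag{6}$$

For any matrix $Z$ with $r_l$ columns, (2) gives

$$\|Z\|_F^2=\sum_sc_{ls}\|Zz_{ls}\|^2\leqslant\|Z\|_F\sum_sc_{ls}\|Zz_{ls}\|,$$

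so $\|Z\|_F\leqslant\sum_sc_{ls}\|Zz_{ls}\|$. Substitute $x=MQ_lz_{ls}$ in (5), where the right-hand side equals $1$, and sum with weights $c_{ls}$. Using the last inequality for $Z=e_j^TMQ_l$ and for $Z=\Lambda_kQ_k^TMQ_l$, we get

$$\alpha_l+\sum_kN_{kl}\leqslant r_l. \tag{7}$$

Put $V_k=Q_k|\Lambda_k|^{1/2}$ and $J_k=\operatorname{sgn}\Lambda_k$. By the Cauchy–Schwarz inequality, $\|V_k^Tx\|^2\leqslant\|Q_k^Tx\|\,\|\Lambda_kQ_k^Tx\|$. Therefore

$$2t_k\sum_jw_j\|V_k^TMe_j\|\leqslant t_k^2\alpha_k+\beta_k.$$

Similarly, with $Z=Q_k^TMQ_l$,

$$\|V_k^TMV_l\|_F^2=\sum_{a,b}|(\Lambda_k)_{aa}|\,|(\Lambda_l)_{bb}|\,Z_{ab}^2\leqslant\|\Lambda_kZ\|_F\|Z\Lambda_l\|_F=N_{kl}N_{lk},$$

where the last equality uses $M=M^T$. Hence

$$t_kt_l\|V_k^TMV_l\|_F\leqslant\tfrac12\big(t_l^2N_{kl}+t_k^2N_{lk}\big).$$

The left-hand side of (4) is thus at most

$$w^T|M|w+\sum_k\beta_k+\sum_lt_l^2\Big(\alpha_l+\sum_kN_{kl}\Big),$$

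and (6) and (7) finish the proof. ∎

## 3 Symmetric dependencies

*Pairs and definite blocks.* Let $A\neq0$ be symmetric. Let $\mathcal I$ be the set of indices of its nonzero rows, $r=|\mathcal I|$, and $B$ the principal submatrix indexed by $\mathcal I$.

**Definition 2.** The matrix $A$ is a *pair* if $B=\left(\begin{smallmatrix}0&a\\a&0\end{smallmatrix}\right)$, and then we put $\kappa=1$. It is a *definite block* if $B$ is positive or negative definite, and then we put $\kappa=\rho(B^{-1}D)$, where $D=\operatorname{diag}(|B|\mathbf 1)$. In both cases $r=\operatorname{rank}A$, and we define $\gamma(A)=r\kappa$.

The number $\gamma(A)$ does not change when $A$ is multiplied by a nonzero scalar. It equals $1$ for a single diagonal entry, $2$ for a pair, and $r$ for a definite diagonal block.

Proposition 2 gives no control over which factorizations occur. For these two types of matrices, any factorization will do.

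**Proposition 3.** *Let $A$ be a pair or a definite block, and let $A=VJV^T$ with $V\in\mathbb R^{n\times r}$ and $J$ diagonal with diagonal entries $\pm1$. Then there are $d_i,u_i>0$, $i\in\mathcal I$, such that*

$$\sum_{i\in\mathcal I}d_iz_i^2\leqslant\|V^Tz\|^2\quad(z\in\mathbb R^n),\qquad\quad\sum_{j\in\mathcal I}|A_{ij}|u_j\leqslant\kappa d_iu_i\quad(i\in\mathcal I). \tag{8}$$

*Proof.* The matrices $V$ and $A$ have the same range. So the rows of $V$ outside $\mathcal I$ vanish, and the remaining rows form a nonsingular matrix $U$ with $B=UJU^T$.

If $B$ is definite, then $J=\pm I_r$ and $UU^T=\pm B$. By the definition of $\kappa$, the matrix $UU^T-D/\kappa$ is positive semidefinite. Take $d_i=D_{ii}/\kappa$ and $u_i=1$.

If $A$ is a pair, then $J=\pm\operatorname{diag}(1,-1)$. Since $B$ has zero diagonal and $U$ is nonsingular, the rows of $U$ are $(s,s)$ and $(s',-s')$ in some order, and $|a|=2|ss'|$. Thus $UU^T=\operatorname{diag}(d_1,d_2)$ with $d_1d_2=a^2$. With $u_i=d_i^{-1/2}$, both relations in (8) are equalities. ∎

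We can now prove the main inequality. Its logarithmic step is in the spirit of the inequalities of Friedland and Karlin [3].

**Theorem 1.** *Let $M$ be symmetric and let every $A_k$ be a pair or a definite block. Put $\gamma_k=\gamma(A_k)$ and*

$$\Delta_*=\sum_k\frac{|A_k|}{\gamma_k}.$$

*If $W$ is finite, then $\rho(|M|\Delta_*)<1$ and*

$$w^T(I_n-|M|\Delta_*)^{-1}|M|w\leqslant w^TWw\qquad\text{for all }w\geqslant0. \tag{9}$$

*Proof.* Assume first that $\rho(|M|\Delta_*)<1$. By continuity it suffices to consider $w>0$. Put

$$x=(I_n-|M|\Delta_*)^{-1}|M|w,\qquad y=w+\Delta_*x,\qquad\tau_k=x^T|A_k|x.$$

Then $x\geqslant|M|w>0$ and $|M|y=x$, so

$$y^T|M|y=w^Tx+\sum_k\frac{\tau_k}{\gamma_k}. \tag{10}$$

Take $V_k$ from Proposition 2 and the corresponding $d_{ki},u_{ki}$, $i\in\mathcal I_k$, from Proposition 3. For $i,j\in\mathcal I_k$ define

$$\theta_{kij}=\sqrt{\frac{x_iu_{kj}}{x_ju_{ki}}},\qquad h_k=\frac1{\gamma_k}\sum_{i,j\in\mathcal I_k}\theta_{kij}|A_k|_{ij}\,x_je_i,\qquad h=w+\sum_kh_k.$$

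We estimate $h^T|M|h$ from both sides.

*Lower bound.* The vector $y$ is a sum of nonnegative vectors $y_a$, namely $w$ and the vectors $\gamma_k^{-1}|A_k|_{ij}x_je_i$. Correspondingly $h=\sum_a\theta_ay_a$, where $w$ has the coefficient $1$. We have $y_a^T|M|y_b\geqslant0$ and $\theta_a\theta_b\geqslant1+\ln\theta_a+\ln\theta_b$. As $|M|$ is symmetric and $|M|y=x$, it follows that

$$h^T|M|h\geqslant y^T|M|y+2\sum_ay_a^Tx\,\ln\theta_a.$$

The last sum equals

$$\sum_k\gamma_k^{-1}\sum_{i,j\in\mathcal I_k}|A_k|_{ij}x_ix_j\ln\theta_{kij},$$

which vanishes because $\theta_{kji}=1/\theta_{kij}$. Hence

$$h^T|M|h\geqslant y^T|M|y. \tag{11}$$

*Upper bound.* For $i\in\mathcal I_k$, the Cauchy–Schwarz inequality and (8) give

$$(h_k)_i^2\leqslant\frac1{\gamma_k^2}\Big(\sum_{j\in\mathcal I_k}|A_k|_{ij}x_ix_j\Big)\Big(\sum_{j\in\mathcal I_k}|A_k|_{ij}\frac{u_{kj}}{u_{ki}}\Big)\leqslant\frac{\kappa_kd_{ki}}{\gamma_k^2}\sum_{j\in\mathcal I_k}|A_k|_{ij}x_ix_j.$$

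Put $t_k=\sqrt{\kappa_k\tau_k}/\gamma_k$. Then

$$\sum_{i\in\mathcal I_k}\frac{(h_k)_i^2}{d_{ki}}\leqslant t_k^2,\qquad r_kt_k^2=\frac{\tau_k}{\gamma_k}.$$

For any matrix $Z$ with $n$ rows, the first relation in (8), applied to the columns of $Z$, now yields

$$\sum_i(h_k)_i\|e_i^TZ\|\leqslant t_k\Big(\sum_{i\in\mathcal I_k}d_{ki}\|e_i^TZ\|^2\Big)^{1/2}\leqslant t_k\|V_k^TZ\|_F. \tag{12}$$

The choice $Z=Me_j$ gives $h_k^T|M|e_j\leqslant t_k\|V_k^TMe_j\|$. A second use of (12), with the index $l$ and $Z=MV_k$, gives

$$h_k^T|M|h_l\leqslant t_k\sum_j(h_l)_j\|e_j^TMV_k\|\leqslant t_kt_l\|V_k^TMV_l\|_F.$$

Thus $h^T|M|h$ does not exceed the left-hand side of (4), and so

$$h^T|M|h\leqslant w^TWw+\sum_k\frac{\tau_k}{\gamma_k}.$$

Together with (10) and (11), this gives $w^Tx\leqslant w^TWw$, which is (9).

*The spectral radius.* Suppose that $\rho_*=\rho(|M|\Delta_*)\geqslant1$. Fix $w>0$, and let $z\geqslant0$ be a Perron vector of $|M|\Delta_*$ scaled so that $z\leqslant|M|w$. For $0<s<1/\rho_*$, replacing each $A_k$ by $sA_k$ preserves $\gamma_k$ and does not increase $W$. The case already proved gives

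$$\frac{w^Tz}{1-s\rho_*}\leqslant\sum_{m\geqslant0}s^mw^T(|M|\Delta_*)^m|M|w\leqslant w^TWw.$$

Letting $s\to1/\rho_*$, we reach a contradiction. ∎

**Corollary 1.** *Let $M$ be symmetric, let every $A_k$ be a pair or a definite block, and let $RL=M$. Then $\rho(|M|\Delta_*)\leqslant\rho(H^\Delta)$. If $\rho(H^\Delta)<1$, then also $w^T\operatorname{BS}(\Delta_*)w\leqslant w^TX^\Delta w$ for all $w\geqslant0$.*

*Proof.* Let $s>0$ satisfy $s\rho(H^\Delta)<1$. Proposition 1 and Theorem 1, applied to the matrices $sA_k$, give $s\rho(|M|\Delta_*)<1$. This proves the first claim. For the second, combine (9) with Proposition 1 and subtract $w^T|M|w$. ∎

*Symmetric interval matrices.* Here every $A_k$ is a single diagonal entry or a pair, and we obtain the answer to our question.

**Theorem 2.** *Consider a symmetric interval matrix with nonsingular midpoint and radius $A^\Delta$. Let $\Delta_*$ be obtained from $A^\Delta$ by halving its off-diagonal entries, and let $RL=M$. Then:*

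*(a) $\tfrac12\rho(|M|A^\Delta)\leqslant\rho(|M|\Delta_*)\leqslant\rho(H^\Delta)$.*

*(b) If $\rho(H^\Delta)<1$, then $w^T\operatorname{BS}(\Delta_*)w\leqslant w^TX^\Delta w$ for all $w\geqslant0$.*

*Moreover, the gain of symmetric interval matrices of order $n$ equals $2$ for every $n\geqslant4$.*

*Proof.* Parts (a) and (b) follow from Corollary 1 and $A^\Delta\leqslant2\Delta_*$. Since $\rho_{\rm left}=\rho(|M|A^\Delta)$, the gain is at most $2$. Example 1 attains this value for $n=4$. For larger $n$, append to it an identity block with zero radii. ∎

**Example 1.** Let $p_1,p_2\in[-\delta,\delta]$ and

$$A(p)=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}+\begin{pmatrix}0&p_1&0&0\\p_1&0&0&0\\0&0&0&p_2\\0&0&p_2&0\end{pmatrix}.$$

The midpoint is its own inverse, so $|M|A^\Delta=\frac\delta2\mathbf 1\mathbf 1^T$ and $\rho_{\rm left}=2\delta$. Take

$$F=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad R=\operatorname{diag}(F,F),\qquad L=RM.$$

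Then $R^2=I_4$, and $\Pi=RMR$ is the permutation matrix exchanging the indices $2$ and $3$. Further,

$$LA(p)R=I_4+\Pi\operatorname{diag}(p_1,-p_1,p_2,-p_2).$$

Thus $H^\Delta=\delta\Pi$ and $\rho(H^\Delta)=\delta$. The matrix $A(p)$ is singular for $p_1=-1$, so double preconditioning finds the exact regularity radius here, while left preconditioning finds half of it.

Theorem 2 gives a two-sided test that needs only $\mathcal O(n^3)$ operations. If $\rho(|M|A^\Delta)<1$, the midpoint inverse suffices. If $\rho(|M|\Delta_*)\geqslant1$, every pair $L,R$ fails. Part (b) compares the diagonal entries of the two enclosures when $w=e_i$, and their total widths when $w=\mathbf 1$.

**Remark 1 (Other regularity tests).** Part (a) uses only that success of the test makes $W$ finite. It therefore also holds with $\rho(H^\Delta)$ replaced by either of the following.

- The number $\rho(\sum_k|LA_kR|)$ for rectangular or complex $L,R$ with $RL=M$. The proof of Proposition 1 is unchanged.
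- The number $\rho(|CMB|)$, where $A_k=B_kC_k$ are arbitrary factorizations, $B=(B_1\ \cdots\ B_K)$, and $C$ has block rows $C_k$. Tests of this kind appear in [8, 10]. The terms of $W$ of length $m\geqslant1$ sum to at most $|MB|\,|CMB|^{m-1}|CM|$.

The theorem limits these tests, not regularity itself. For instance, $\left(\begin{smallmatrix}1&p\\p&-1\end{smallmatrix}\right)$ is nonsingular for every real $p$.

*General symmetric patterns.* The two types in Definition 2 are the only ones for which a bound on the gain exists.

**Theorem 3.** *For nonzero symmetric $A^{(1)},\dots,A^{(K)}$, the following are equivalent.*

*(i) The gain over all nonsingular symmetric midpoints and all radii $p^\Delta\geqslant0$ is finite.*

*(ii) The gain over all positive definite midpoints and all radii $p^\Delta\geqslant0$ is finite.*

*(iii) Every $A^{(k)}$ is a pair or a definite block.*

*If they hold, the gain is at most $\max_k\gamma(A^{(k)})$.*

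*Proof.* Assume (iii), and let $\gamma=\max_k\gamma(A^{(k)})$. Then $\sum_k|MA_k|\leqslant\gamma|M|\Delta_*$, so Corollary 1 gives (i) with the stated bound. Clearly (i) implies (ii).

Assume (ii), with gain $C$. Fix $k$, write $A=A^{(k)}$, and let $p_k^\Delta=1$ while all other radii are zero. For $v\in\mathbb R^n$ and $\eta>0$, take $M=vv^T+\eta I_n$. By simultaneous diagonalization, there is $R$ with $RR^T=M$ and $R^TAR$ diagonal. The choice $L=R^T$ shows that $\rho_{\rm dbl}\leqslant\rho(MA)$. Hence $\rho(|MA|)\leqslant C\rho(MA)$, and letting $\eta\to0$ gives

$$\sum_i|v_i(Av)_i|\leqslant C\,|v^TAv|\qquad(v\in\mathbb R^n). \tag{13}$$

Delete the zero rows and columns of $A$ to obtain $B$ of order $r$. Put $q(v)=v^TBv$ and $q_i(v)=v_i(Bv)_i$. By (13), $|q_i|\leqslant C|q|$.

Suppose that $B$ is semidefinite and that $Bz=0$ with $z_i\neq0$. Since $B$ has no zero row, $B_{ii}\neq0$. For $v=z+te_i$ we get

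$$|(z_i+t)\,t\,B_{ii}|\leqslant Ct^2|B_{ii}|,$$

which fails for small $t\neq 0$. So a semidefinite $B$ is definite.

Suppose that $B$ is indefinite, and let $q(a)>0>q(b)$. The quadratic $t\mapsto q(a+tb)$ has two distinct real roots, and $q_i(a+tb)$ vanishes at both. The second polynomial is therefore a multiple of the first, which gives $q_i(a)/q(a)=q_i(b)/q(b)$. As $a$ and $b$ were arbitrary, $q_i/q$ is constant on the dense set where $q\neq0$. Thus $q_i=c_iq$.

The constant $c_i$ is nonzero because $q_i$ is a product of two nonzero linear forms. So each of $v_1,\dots,v_r$ divides the quadratic form $q$. Since $r\geqslant2$, this forces $r=2$ and $q=cv_1v_2$, that is, $A$ is a pair. ∎

## 4 Other structures

Reversing the order of the rows changes neither $\rho_{\rm left}$ nor $\rho_{\rm dbl}$. Persymmetric interval matrices therefore have the same gain as symmetric ones, and Hankel matrices the same gain as Toeplitz ones.

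*Skew-symmetric and Toeplitz matrices.* For a single parameter we use the estimate from [13]

$$\rho_{\rm dbl}\leqslant\sqrt2\,\rho(MA_1). \tag{14}$$

To see it, choose $R$ so that $R^{-1}MA_1R$ is in real Jordan form, put $L=R^{-1}M$, and note that $|c|+|s|\leqslant\sqrt2\,|c+\mathrm is|$ for each eigenvalue $c+\mathrm is$.

**Proposition 4.** *Skew-symmetric, Toeplitz, symmetric Toeplitz and Hankel interval matrices of order four have infinite gain.*

*Proof.* For the skew-symmetric case, let $t\geqslant1$ and

$$X=\begin{pmatrix}t&t-1\\t+1&t\end{pmatrix},\quad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad\Omega=\begin{pmatrix}0&I_2\\-I_2&0\end{pmatrix},\quad M=\begin{pmatrix}0&X\\-X^T&0\end{pmatrix}.$$

Take $A_1=\operatorname{diag}(J,0)$ and $A_2=\operatorname{diag}(0,J)$. All row sums of $|M|A^\Delta$ are at least $2t-1$, so $\rho_{\rm left}\geqslant2t-1$.

Now put $R=\operatorname{diag}(X,I_2)$ and $L=\Omega R^T$, so that $RL=M$. Since $\det X=1$, we have $X^TJX=J$, and hence $LA_kR=\Omega A_k$. Thus $H^\Delta$ is a permutation matrix and $\rho_{\rm dbl}\leqslant1$ for every $t$.

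For the Toeplitz cases, let $T$ be the symmetric Toeplitz matrix with first row $(0,1,1,4)$. Its eigenvalues are $0,5,-1,-4$, and its kernel is spanned by $v=(1,-2,-2,1)^T$. With $A^c=T+\eta I_4$ we have $\eta M\to vv^T/10$ as $\eta\to0^+$.

Let $Z$ have ones on the first subdiagonal and zeros elsewhere. Take a single parameter, with $A_1=Z$ in the Toeplitz case and $A_1=Z+Z^T$ in the symmetric Toeplitz case. In both cases

$$\rho(vv^TA_1)=|v^TA_1v|=0,\qquad\rho(|vv^TA_1|)=|v|^T|A_1^Tv|=8.$$

So $\eta\rho_{\rm left}\to4/5$, whereas $\eta\rho_{\rm dbl}\to0$ by (14). ∎

*Circulant matrices.* This class has an intermediate behavior.

**Proposition 5.** *The gain of circulant interval matrices of order $n$ is at most $\sqrt n$. If $n\equiv1\pmod4$ is prime, it is at least $(n-1)/\sqrt n$.*

*Proof.* Here $A_k=p_k^\Delta P^k$, where $P$ is the cyclic shift and $0\leqslant k<n$. Let $m$ be the first column of the circulant $M$, and let $\sigma=\sum_kp_k^\Delta$. Since $M$ is normal,

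$$\rho_{\rm left}=\sigma\|m\|_1\leqslant\sigma\sqrt n\,\|m\|\leqslant\sigma\sqrt n\,\rho(M).$$

Choose a common eigenvector $f$ with $Pf=\omega f$, $Mf=\lambda f$ and $|\lambda|=\rho(M)$. The matrix $\sum_k\omega^{-k}MA_k$ has the eigenvalue $\sigma\lambda$. It is similar to $\sum_k\omega^{-k}LA_kR$, whose absolute value is at most $H^\Delta$. Hence $\sigma\rho(M)\leqslant\rho(H^\Delta)$, which proves the upper bound.

For the lower bound, let $m_j=\chi(j)+n^{-1/2}$ for $0\leqslant j<n$, where $\chi$ is the Legendre symbol modulo $n$. Then $M$ is symmetric, and by the evaluation of quadratic Gauss sums its eigenvalues are $\pm\sqrt n$. Let the only parameter have the coefficient matrix $I_n$ and radius one. Then $\rho_{\rm left}=\|m\|_1=n-1+n^{-1/2}$, while diagonalizing $M$ gives $\rho_{\rm dbl}\leqslant\sqrt n$. ∎

## 5 Further examples

The following exact computations show that the results of Section 3 cannot be strengthened in three natural directions.

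**Example 2 (Positive definite midpoints).** The constant $2$ remains the best one valid for all orders when the midpoint is positive definite. Let $m\geqslant3$ and $n=m(m-1)$. Let $Y\in\mathbb R^{m\times n}$ have the columns $(e_a\pm e_b)/\sqrt2$ for $1\leqslant a<b\leqslant m$. For each $a<b$, let $A_{ab}$ be the pair with entries $1$ that links the two corresponding column indices. Then

$$YA_{ab}Y^T=e_ae_a^T-e_be_b^T.$$

Complete $Y$, which has rank $m$, to a nonsingular matrix $L=\binom{Y}{\eta Y'}$. Put $R=L^T$ and $M=L^TL$. As $\eta\to0$,

$$H^\Delta\to\operatorname{diag}\big((m-1)I_m,\,0\big),\qquad M\to Y^TY.$$

All row sums of $|Y^TY|$ equal $2m-3$, and $A^\Delta$ is a permutation matrix. Hence $\rho_{\rm left}/\rho(H^\Delta)\to(2m-3)/(m-1)$, which tends to $2$ as $m$ grows.

**Example 3 (Definite diagonal blocks).** The bound $\gamma=r$ in Theorem 3 is attained whenever a Hadamard matrix of order $r$ exists. Let $F=(f_1\ \cdots\ f_r)$ be an orthogonal matrix with entries $\pm r^{-1/2}$. Let $M$ be the symmetric matrix of order $r^2$ whose block $(k,l)$ is $f_lf_k^T$. Let $A_k$ be the identity on the $k$-th diagonal block and zero elsewhere.

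Then $\rho_{\rm left}=\rho(|M|)=r$. For $R=\operatorname{diag}(F,\dots,F)$ and $L=R^TM$, the matrix $H^\Delta$ has the blocks $e_le_k^T$. It is a permutation matrix, so $\rho(H^\Delta)=1$.

**Example 4 (Individual entries).** Theorem 2(b) does not hold entrywise. With $F$ from Example 1, let

$$M=\begin{pmatrix}I_2&F\\F&0\end{pmatrix},\qquad A_1=\delta(e_1e_2^T+e_2e_1^T),\qquad 0<\delta<1.$$

For $R=\operatorname{diag}(F,I_2)$ and $L=RM$ we get

$$H^\Delta=\delta\begin{pmatrix}I_2&0\\I_2&0\end{pmatrix},\qquad LA_1Me_4=-\delta(e_2+e_4).$$

The matrix $H^\Delta$ couples only indices of equal parity, and the third row of $R$ is $e_3^T$. Hence $X^\Delta_{34}=0$. On the other hand, $\operatorname{BS}(\Delta_*)_{34}\geqslant(|M|\Delta_*|M|)_{34}=\delta/2$.

## 6 Conclusions

We have determined how far double preconditioning can extend the verifiable tolerance for the classical matrix structures. The results are collected in Table 1.

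**Table 1.** Gain of double preconditioning for interval matrices of order $n$

| Structure | Gain |
|---|---|
| no dependencies [7] | $1$ |
| symmetric, persymmetric | at most $2$; equal to $2$ for $n\geqslant4$ |
| circulant | at most $\sqrt n$; at least $(n-1)/\sqrt n$ for primes $n\equiv1\pmod 4$ |
| skew-symmetric, Toeplitz, symmetric Toeplitz, Hankel | infinite for $n=4$ |

For symmetric interval matrices, the midpoint inverse is always within a factor of two of the best pair of preconditioners. This is consistent with the experiments in [14].

Among symmetric dependency patterns, unbounded improvements are possible exactly when some coefficient matrix is neither a pair nor a definite block. The singular semidefinite block $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ of a resistor is of this kind, and such blocks occur in the network examples of [13]. We have not determined the exact gain of symmetric interval matrices of orders two and three.
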